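\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,fullpage}
\usepackage[sc]{mathpazo}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newcommand{\eq}[1]{\textbf{Eq.~\ref{eq:#1}}}

\title{\textbf{Two-state opponents determine the enforceable expectations\\ of a discounted repeated game}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
An autocratic strategy fixes the expected value of a function of play, whatever the opponent does. Dimou and McAvoy showed that any such strategy can be replaced by a two-point reactive learning strategy. We obtain the same conclusion from a much weaker hypothesis, for every discounted repeated game with finitely many actions. Suppose that a strategy of arbitrary memory produces the same expected value against a positive-measure set of two-state random machines, which never look at the player's actions. Then a two-point reactive learning strategy enforces that value against all opponents, at the same discount factor. The result is stable: a sufficiently small error $\varepsilon$ against a fixed fraction of these machines yields exact enforcement of a value within $O(\varepsilon^{\theta})$ of the target, where $\theta>0$ depends on the game, the discount factor, and the fraction. The proof continues expected payoffs analytically to a machine with negative switching probabilities, which is found by linear programming duality. Examples show that the original strategy need not be autocratic, that $\theta=1$ is impossible in general, and that two-state machines cannot be replaced by memory-$n$ opponents for any $n$. All three phenomena occur for linear payoff relationships in the standard prisoner's dilemma with discount factor $1/4$.
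\end{abstract}

\section{Introduction}
A player who wants to control the outcome of a repeated game has two natural resources: a long memory, and information about the opponent. The first allows elaborate responses to past play. The second reduces the number of contingencies for which she must prepare. This paper concerns how much these resources help when her goal is to hold an expected value fixed.

The standard example of such control comes from the prisoner's dilemma, with payoffs
\begin{align}
\bordermatrix{
& C & D \cr
C &\ 3,\ 3 & \ 0,\ 5 \cr
D &\ 5,\ 0 & \ 1,\ 1 \cr
} . \label{eq:pd}
\end{align}
Press and Dyson \cite{PD} found ``zero-determinant'' (ZD) strategies with which player $X$ imposes a linear equation on the expected payoffs, $\pi_X$ and $\pi_Y$. The construction extends to discounted games and general action spaces, where the strategies are called ``autocratic'' \cite{HTS,MH}.

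Dimou and McAvoy \cite[Theorem 2]{DM} settled the role of memory. They proved that if any strategy fixes the discounted expectation of a function $\varphi$ against every opponent, then so does a two-point reactive learning strategy. Such a strategy mixes two fixed distributions and updates the mixing weight after each move of the opponent. Subsequent work has varied the environment. Kangas \cite{Kangas} allows the opponent to end the interaction, and Ueda \cite{Ueda} proves that feedback strategies are universal among pure strategies in undiscounted stochastic games with deterministic transitions.

Each of these general theorems starts from a strategy that succeeds against \emph{every} opponent. The proof in \cite{DM} uses this assumption at every history: the opponent may play any finite sequence of moves, so the accumulated error must be correctable after each of them. Smaller classes of opponents have been considered when $X$ herself has memory one. Ichinose and Masuda \cite{IM} showed that, in the discounted prisoner's dilemma, a memory-one strategy imposing a linear relationship on memory-one opponents is either ZD or unconditional; see also \cite{UedaTFT} and \cite[Appendix A]{Kangas}. If $X$ has unrestricted memory and faces a restricted class, however, she can let errors on different histories cancel instead of correcting them. Two questions arise:
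\begin{itemize}
\item Can $X$ enforce additional values if she knows that the opponent is simple, and knows its parameters almost exactly?
\item Does approximate control of a few opponents imply that exact control of all opponents is possible?
\end{itemize}

We answer both for discounted games with finite action spaces. Our test opponents are \emph{two-state sources}, which are random machines that have one bit of internal state and ignore $X$ entirely. We show that if a strategy of arbitrary memory yields the value $K$ against a positive-measure set of sources, however small, then a two-point reactive learning strategy enforces $K$ against everyone, at the same discount factor. If the strategy is accurate only to within a small $\varepsilon$ on a fixed fraction of sources, then the conclusion holds for a value within $O(\varepsilon^{\theta})$ of $K$, with constants independent of the strategy. The same statements hold for any affinely parameterized family of opponents that contains the sources. The discounted theorem of \cite{DM} is the special case in which there is no error and every opponent is tested.

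Our argument does not follow the strategy from history to history. We read the dual of a linear program as a two-state source whose switching probabilities are negative. No opponent can play this source, but expected payoffs are analytic in the switching probabilities, and the dual constraints are exactly what is needed for the payoff series to converge there. At that point the signs of the terms line up and give a sharp bound valid for all strategies of $X$.

We also locate the limits of the result. A strategy can succeed against all sources without being autocratic, so our theorem does not reduce to that of \cite{DM} by showing that the given strategy satisfies their hypothesis. Memory-one opponents are adequate tests when $\varphi$ has a simple ordering property, which covers extortionate, generous, and equalizer relationships. In general, no bounded memory is adequate. For every $n$, the game in \eq{pd} with discount factor $1/4$ has a linear payoff relationship that can be imposed on all memory-$n$ opponents but not on all opponents. In particular, one state is not enough.

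Section~\ref{sec:background} sets up the model and the analytic tools. Section~\ref{sec:main} constructs the dual source and proves the main result (Theorem~\ref{thm:main}). Section~\ref{sec:properties} treats finite sets of opponents, memory-one opponents, and curved payoff relationships. Section~\ref{sec:examples} contains the examples, including the failure of bounded memory (Theorem~\ref{thm:memory}).

\section{Background and auxiliary results}\label{sec:background}

\subsection{Repeated games and enforceable values}
Players $X$ and $Y$ have finite action spaces $S_X$ and $S_Y$, with $|S_Y|\geqslant2$. In round $t\geqslant0$ they simultaneously choose $x_t\in S_X$ and $y_t\in S_Y$. A behavioral strategy assigns a mixed action to each finite history of action pairs. We write $h_t$ for the history preceding round $t$ and $\varnothing$ for the empty history. Throughout, the discount factor $\lambda$ lies in $(0,1)$, and $\rho\coloneqq\lambda/(1-\lambda)$.

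Fix $\varphi:S_X\times S_Y\to\mathbb{R}$, let $\|\varphi\|\coloneqq\max|\varphi|$, and extend $\varphi$ bilinearly to $\mathbb{R}^{S_X}\times\mathbb{R}^{S_Y}$. Define
\begin{align*}
V(\sigma_X,\sigma_Y)\coloneqq\mathbb{E}_{\sigma_X,\sigma_Y}\left[(1-\lambda)\sum_{t=0}^{\infty}\lambda^t\varphi(x_t,y_t)\right].
\end{align*}
When $\varphi$ is a stage payoff, $u_X$ or $u_Y$, this quantity is $\pi_X$ or $\pi_Y$, respectively.

\begin{definition}
A strategy $\sigma_X$ \emph{enforces} $K\in\mathbb{R}$ if $V(\sigma_X,\sigma_Y)=K$ for every behavioral strategy $\sigma_Y$. We denote by $W$ the set of values enforced by some strategy.
\end{definition}

In the terminology of \cite{DM}, such a strategy is $(\varphi-K,\lambda)$-autocratic. A \emph{reactive learning strategy} \cite{MN} consists of an initial mixed action and a rule that determines $X$'s next mixed action from her current mixed action and $Y$'s current action. It is \emph{two-point} if all of the mixed actions it uses lie on one segment in $\Delta(S_X)$.

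\subsection{Promises and two-point strategies}
We construct strategies by attaching a promised continuation value to each history. This is the recursive method of Abreu, Pearce, and Stacchetti \cite{APS}, and it appears in \cite{MH,DM} in the form of next-round correction conditions.

\begin{lemma}\label{lem:promise}
Suppose that a real function $w$ on histories satisfies
\begin{align}
w(h)=(1-\lambda)\varphi(\sigma_X[h],y)+\lambda\sum_{x\in S_X}\sigma_X[h](x)\,w\big(h,(x,y)\big) \label{eq:promise}
\end{align}
for all $y\in S_Y$ and all $h$ of length less than $T$. Then, for every $\sigma_Y$,
\begin{align*}
w(\varnothing)=\mathbb{E}_{\sigma_X,\sigma_Y}\left[(1-\lambda)\sum_{t=0}^{T-1}\lambda^t\varphi(x_t,y_t)+\lambda^Tw(h_T)\right].
\end{align*}
\end{lemma}
\begin{proof}
Given $h_t$, the actions $x_t$ and $y_t$ are independent. Hence $\mathbb{E}[w(h_t)]=(1-\lambda)\mathbb{E}[\varphi(x_t,y_t)]+\lambda\mathbb{E}[w(h_{t+1})]$. Multiply by $\lambda^t$ and sum over $t<T$.
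\end{proof}

We identify the indices $i\in\{+,-\}$ with the numbers $\pm1$. Consider the following linear program in the variables $\tau^{\pm}\in\Delta(S_X)$ and $v_{\pm}\in\mathbb{R}$:
\begin{align*}
(P)\qquad
\begin{array}{ll}
\text{maximize} & v_++v_-\\[1mm]
\text{subject to} & v_i\leqslant i\varphi(\tau^i,y)\leqslant v_i+\rho(v_++v_-)\quad\text{for } i\in\{+,-\},\ y\in S_Y .
\end{array}
\end{align*}
The next lemma is a reformulation of \cite[Lemma 2]{DM}. We include its short proof.

\begin{lemma}\label{lem:twopoint}
If $(\tau^{\pm},v_{\pm})$ is feasible for $(P)$, then every $K\in[-v_-,v_+]$ is enforced by a two-point reactive learning strategy.
\end{lemma}
\begin{proof}
The constraints give $v_++v_-\geqslant0$. If equality holds, then $\varphi(\tau^+,y)=v_+=K$ for all $y$, and $X$ can always play $\tau^+$. Otherwise, $\varphi(\tau^+,y)\geqslant v_+>-v_-\geqslant\varphi(\tau^-,y)$, so $\tau^+\neq\tau^-$. Let $w\mapsto\tau(w)$ be the affine bijection from $[-v_-,v_+]$ to the segment $[\tau^-,\tau^+]$ with $\tau(v_+)=\tau^+$. Starting from $w=K$, let $X$ play $\tau(w)$ and, after observing $y$, replace $w$ by
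\begin{align*}
w'=w+\rho^{-1}\big(w-\varphi(\tau(w),y)\big).
\end{align*}
The constraints of $(P)$ say that this affine map sends both endpoints of $[-v_-,v_+]$ into that interval, so it preserves the interval. Since $\tau(w)$ determines $w$, we have defined a two-point reactive learning strategy. Its promises are bounded and satisfy \eq{promise}. Letting $T\to\infty$ in Lemma~\ref{lem:promise} completes the proof.
\end{proof}

\subsection{Two-state sources and affine families}
\begin{definition}
A \emph{two-state source} consists of $\iota\in\Delta(\{+,-\})$ and $Q_+,Q_-\in\Delta(S_Y\times\{+,-\})$. It draws a private state $i_0$ from $\iota$. In round $t$, it draws its action and next state, $(y_t,i_{t+1})$, from $Q_{i_t}$.
\end{definition}

The sources form a polytope of dimension $4|S_Y|-1$. An opponent with private states induces a behavioral strategy by conditioning on the public history, and we identify the two. Given $\sigma_X$, let $\overline{\tau}[y_0,\dots,y_{t-1}]\in\Delta(S_X)$ be the distribution of $x_t$ when $Y$ plays the fixed sequence $y_0,\dots,y_{t-1}$, as in \cite[Proposition 3]{DM}. Because a source ignores $X$, the value against it is
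\begin{align}
(1-\lambda)\sum_{t=0}^{\infty}\lambda^t\sum_{\substack{i_0,\dots,i_{t+1}\\ y_0,\dots,y_t}}\iota(i_0)\left(\prod_{s=0}^{t}Q_{i_s}(y_s,i_{s+1})\right)\varphi\big(\overline{\tau}[y_0,\dots,y_{t-1}],y_t\big). \label{eq:series}
\end{align}

Our results apply to a wider range of opponent models. A \emph{convex body} is a compact convex set with non-empty interior, and $\operatorname{vol}$ denotes Lebesgue measure. Parameter sets are always regarded as subsets of their affine hulls.

\begin{definition}
An \emph{affine family} is a collection of opponents $\{\sigma_Y^{\xi}\}_{\xi\in\Xi}$ of the following form, indexed by a convex body $\Xi\subseteq\mathbb{R}^N$. There is a fixed finite set of private states. The opponent draws an initial state and then, in each round, draws an action and a new state from a distribution that may depend on all earlier actions and states. Each of these distributions is an affine function of $\xi$. The family is \emph{rich} if, for every two-state source, some member induces the same distribution of play as that source against every $\sigma_X$.
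\end{definition}

\begin{example}\label{ex:families}
The two-state sources form a rich affine family. So do the $k$-state machines whose draws may depend on the current state and the previous action pair, for any fixed $k\geqslant2$.

For a third example, fix any behavioral strategy $\sigma_Y^0$. In each round, let the opponent follow $\sigma_Y^0$ and keep its state with probability $1-\eta$, and let it take one step of a source $(\iota,Q_+,Q_-)$ with probability $\eta$. This family of ``trembling'' opponents is affine in $(\iota,\eta,\eta Q_+,\eta Q_-)$, and it is rich because $\eta=1$ is allowed.
\end{example}

For $r>0$, write $\Xi_r\coloneqq\{\zeta\in\mathbb{C}^N\mid\operatorname{dist}(\zeta,\Xi)<r\}$.

\begin{lemma}\label{lem:holomorphic}
For each affine family, there are $r,B>0$ such that, for every $\sigma_X$, the map $\xi\mapsto V(\sigma_X,\sigma_Y^{\xi})$ extends to a holomorphic function on $\Xi_r$ that is bounded by $B$ and real at real points.
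\end{lemma}
\begin{proof}
Since $\Xi$ contains a ball, the affine functions from $\Xi$ to $[0,1]$ have uniformly bounded gradients. Thus there is $c>0$ such that, for every $r>0$, each of the opponent's distributions extends to a vector of $\ell^1$-norm at most $1+cr$ on $\Xi_r$. The expectation of $\varphi(x_t,y_t)$ is a real polynomial in $\xi$. Summing over the opponent's $t+2$ draws and $X$'s actions, from last to first, bounds this polynomial by $\|\varphi\|(1+cr)^{t+2}$ on $\Xi_r$. If $r$ is chosen so that $\lambda(1+cr)<1$, the discounted series converges uniformly, with a bound independent of $\sigma_X$.
\end{proof}

\subsection{Propagation of smallness}
A bounded analytic function that is small on a set of positive measure is also small elsewhere. Estimates of this type are well known \cite{Vessella}. We derive the version we need from the multivariate Remez inequality.

\begin{theorem}[Brudnyi and Ganzburg \cite{BG}]\label{thm:remez}
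If $J\subseteq\mathbb{R}^N$ is a convex body, $E\subseteq J$ has positive measure, and $p$ is a real polynomial of degree at most $n$, then $\sup_J|p|\leqslant\left(4N\operatorname{vol}(J)/\operatorname{vol}(E)\right)^n\sup_E|p|$.
\end{theorem}

\begin{lemma}\label{lem:smallness}
Given a convex body $\Xi\subseteq\mathbb{R}^N$, numbers $r,B>0$, and $\delta\in(0,1]$, there are $M,\theta>0$ with the following property. Let $f$ be holomorphic on $\Xi_r$, bounded by $B$, and real at real points. If $\varepsilon\geqslant0$ and $|f|\leqslant\varepsilon$ on a set $E\subseteq\Xi$ with $\operatorname{vol}(E)\geqslant\delta\operatorname{vol}(\Xi)$, then $|f|\leqslant M\varepsilon^{\theta}$ on $\Xi$.
\end{lemma}
\begin{proof}
By scaling and taking limits, we may assume that $B=1$ and $\varepsilon>0$. Let $\Xi'$ be the set of real points within distance $1$ of $\Xi$, and put
\begin{align*}
\delta_0\coloneqq\delta\,\frac{\operatorname{vol}(\Xi)}{\operatorname{vol}(\Xi')},\qquad\Lambda\coloneqq\frac{4N3^N}{\delta_0},\qquad\nu\coloneqq\frac{1}{2\Lambda},\qquad\theta_0\coloneqq\frac{\log2}{\log(1/\nu)}.
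\end{align*}
Take a grid of closed cubes so fine that the concentric triple $J^*$ of each cube $J$ has diameter at most $\min\{1,\nu r\}$. Retain the finitely many cubes that meet $\Xi$.

We claim that if $\eta>0$ and $|f|\leqslant\eta$ on a subset of a retained cube $J$ of relative measure at least $\delta_0$, then $|f|\leqslant6\eta^{\theta_0}$ on $J^*$. This is clear for $\eta>1$. Otherwise, choose $n\geqslant0$ with $\nu^{n+1}<\eta\leqslant\nu^n$, and expand $f$ about a point of $J\cap\Xi$. Cauchy's estimate on complex lines bounds the homogeneous term of degree $j$ by $\nu^j$ on $J^*$. The Taylor polynomial of degree $n$ is therefore within $\nu^n$ of $f$ on $J^*$. Theorem~\ref{thm:remez} gives
\begin{align*}
\sup_{J^*}|f|\leqslant\Lambda^n(\eta+\nu^n)+\nu^n\leqslant3\cdot2^{-n}\leqslant6\eta^{\theta_0},
\end{align*}
as claimed.

The retained cubes cover $\Xi$ and lie in $\Xi'$, so $E$ has relative measure at least $\delta_0$ in one of them. Since $\Xi$ is connected, every other retained cube is joined to this one by a chain of distinct retained cubes, each contained in the triple of its predecessor. Applying the claim along these chains, whose lengths are bounded by the number of retained cubes, proves the lemma.
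\end{proof}

\section{Autocratic strategies from small sets of opponents}\label{sec:main}
We first extract from $(P)$ a dual object, which we call a certificate (Lemma~\ref{lem:certificate}). We then place it on a line of two-state sources and show that payoffs along the line determine a bound on what $X$ can enforce (Lemma~\ref{lem:continuation}). Propagation of smallness connects this line to an arbitrary set of positive measure.

\subsection{Dual certificates}
\begin{definition}
A \emph{certificate} consists of mixed actions $a_{\pm},b_{\pm}\in\Delta(S_Y)$, rates $\mu_{\pm}\geqslant0$, and numbers $m_{\pm}\in\mathbb{R}$ such that, with $\mu\coloneqq\mu_++\mu_-$ and $q_i\coloneqq(1+\mu_i)a_i-\mu_ib_i$, we have $\rho\mu<1$ and
\begin{align}
i\varphi(\tau,q_i)\leqslant m_i-\rho\mu_i(m_++m_-)\qquad\text{for all }\tau\in\Delta(S_X),\ i\in\{+,-\}. \label{eq:certificate}
\end{align}
It is \emph{tight} if either $m_++m_-<0$ or $(\tau^{\pm},m_{\pm})$ is feasible for $(P)$ for some $\tau^{\pm}$.
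\end{definition}

The entries of $q_i$ sum to one but may be negative. The strictness of $\rho\mu<1$ will be essential.

\begin{lemma}\label{lem:certificate}
For every $\varphi$ and $\lambda\in(0,1)$, there exists a tight certificate.
\end{lemma}
\begin{proof}
Attach non-negative multipliers $\alpha_i(y)$ and $\beta_i(y)$ to the lower and upper constraints of $(P)$, respectively. Write $|\alpha_i|$ and $|\beta_i|$ for their sums over $y$, and set $n_i\coloneqq|\alpha_i|-|\beta_i|$ and $\Sigma\coloneqq|\beta_+|+|\beta_-|$. The weighted sum of the slacks is
\begin{align*}
\mathcal{L}=\sum_i i\varphi(\tau^i,\alpha_i-\beta_i)+\sum_i(\rho\Sigma-n_i)v_i .
\end{align*}
In each of the two cases below, we find multipliers with $n_+=n_-=n$ for some $n>\rho\Sigma$. We then set
\begin{align*}
\mu_i\coloneqq|\beta_i|/n,\qquad a_i\coloneqq\alpha_i/|\alpha_i|,\qquad b_i\coloneqq\beta_i/|\beta_i|,
\end{align*}
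with $b_i$ arbitrary if $\beta_i=0$. These choices give $q_i=(\alpha_i-\beta_i)/n$ and $\rho\mu=\rho\Sigma/n<1$.

Suppose first that $(P)$ is feasible. It is bounded because $v_i\leqslant\|\varphi\|$, so it has an optimal solution $(\tau^{\pm},m_{\pm})$. By linear programming duality, there are multipliers satisfying complementary slackness for which this solution maximizes $v_++v_-+\mathcal{L}$ over $\Delta(S_X)^2\times\mathbb{R}^2$. The coefficients of the free variables $v_i$ must vanish, so $n_+=n_-=n\coloneqq1+\rho\Sigma$. Moreover, $\tau^i$ maximizes $i\varphi(\cdot,\alpha_i-\beta_i)$. By complementary slackness, the maximum equals
\begin{align*}
|\alpha_i|m_i-|\beta_i|\big(m_i+\rho(m_++m_-)\big)=nm_i-\rho|\beta_i|(m_++m_-).
\end{align*}
Dividing by $n$ gives \eq{certificate}.

Suppose next that $(P)$ is infeasible. Farkas' lemma gives multipliers for which $\mathcal{L}<0$ throughout $\Delta(S_X)^2\times\mathbb{R}^2$. It follows that $n_+=n_-=\rho\Sigma$ and $\sum_i\max_{\tau}i\varphi(\tau,\alpha_i-\beta_i)<0$. Add the same small positive number to one coordinate of each $\alpha_i$. The strict inequality persists, and now $n_+=n_->\rho\Sigma$. The numbers $c_i\coloneqq\max_{\tau}i\varphi(\tau,q_i)$ have a negative sum. Put
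\begin{align*}
\ell\coloneqq\frac{c_++c_-}{1-\rho\mu},\qquad m_i\coloneqq c_i+\rho\mu_i\ell .
\end{align*}
Then $m_++m_-=\ell<0$, and \eq{certificate} holds.
\end{proof}

\subsection{Continuation to negative switching probabilities}
Given a certificate and $z\in\mathbb{C}$, define
\begin{align}
Q_i^z(y,i)\coloneqq(1-z\mu_i)\,a_i(y),\qquad Q_i^z(y,-i)\coloneqq z\mu_i\,b_i(y). \label{eq:line}
\end{align}
Since $\lambda\mu<1-\lambda$, these are probability distributions for $z\in[0,\lambda]$. In state $i$, the resulting source switches state with probability $z\mu_i$. It plays $b_i$ when it switches and $a_i$ when it does not. For a strategy $\sigma_X$, let $F_i(z)$ be the value against this source when it starts in state $i$. Fix $r_0>1$ with $\rho\mu r_0<1$.

\begin{lemma}\label{lem:continuation}
For each certificate, there is $B>0$ such that, for every $\sigma_X$, the functions $F_{\pm}$ extend holomorphically to the disc $|z|<r_0$, where they are bounded by $B$ and real at real points. The extensions satisfy
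\begin{align*}
F_+(-1)\leqslant m_+\qquad\text{and}\qquad F_-(-1)\geqslant-m_- .
\end{align*}
\end{lemma}
\begin{proof}
For $r\geqslant0$, consider the matrix
\begin{align*}
A_r\coloneqq\begin{pmatrix}1+r\mu_+&r\mu_+\\ r\mu_-&1+r\mu_-\end{pmatrix}.
\end{align*}
Both of its columns sum to $1+r\mu$, so the entries of $A_r^t$ sum to $2(1+r\mu)^t$. For $|z|<r_0$, we have $\sum_y|Q_i^z(y,j)|\leqslant(A_{r_0})_{ij}$. The inner sum in \eq{series} is thus a real polynomial in $z$ whose modulus on the disc is at most $2\|\varphi\|(1+r_0\mu)^{t+1}$. The condition $\rho\mu r_0<1$ is equivalent to $\lambda(1+r_0\mu)<1$. Hence the series converges absolutely and uniformly, which gives the extension and the bound.

Now set $z=-1$. For a path $\omega=(i_0,y_0,i_1,\dots,y_{t-1},i_t)$ with $i_0=i$, write
\begin{align*}
Q(\omega)\coloneqq\prod_{s=0}^{t-1}Q_{i_s}^{z}(y_s,i_{s+1}),\qquad\overline{\tau}[\omega]\coloneqq\overline{\tau}[y_0,\dots,y_{t-1}].
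\end{align*}
Steps that keep the state have non-negative weight, and steps that change it have non-positive weight. The sign of a path is therefore determined by its endpoints:
\begin{align*}
i\,Q(\omega)=i_t\,|Q(\omega)| .
\end{align*}
The sum of $|Q(\omega)|$ over paths of length $t$ from $i$ to $j$ is $(A_1^t)_{ij}$. Also, summing $Q_j^{z}$ over the next state gives $q_j$. Let $c_j$ denote the right-hand side of \eq{certificate} for the index $j$, and view $c$ and $m$ as column vectors. Each $\overline{\tau}[\omega]$ is a probability distribution, so \eq{series} and \eq{certificate} give
\begin{align*}
iF_i(-1)=(1-\lambda)\sum_{t=0}^{\infty}\lambda^t\sum_{\omega\text{ of length }t}|Q(\omega)|\;i_t\,\varphi\big(\overline{\tau}[\omega],q_{i_t}\big)\leqslant(1-\lambda)\sum_{t=0}^{\infty}\lambda^t(A_1^tc)_i .
\end{align*}
Finally, $(1-\lambda)c_j=(1-\lambda)m_j-\lambda\mu_j(m_++m_-)$, which says that $(1-\lambda)c=m-\lambda A_1m$. Since $\lambda^tA_1^t\to0$, the last series telescopes to $m_i$.
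\end{proof}

\begin{proposition}\label{prop:interval}
Every certificate satisfies $W\subseteq[-m_-,m_+]$, with equality if the certificate is tight. (The interval is empty when $m_++m_-<0$.)
\end{proposition}
\begin{proof}
If $\sigma_X$ enforces $K$, then $F_{\pm}=K$ on $[0,\lambda]$, and hence on the whole disc. Lemma~\ref{lem:continuation} gives $-m_-\leqslant K\leqslant m_+$. For a tight certificate, the reverse inclusion follows from Lemma~\ref{lem:twopoint}.
\end{proof}

\subsection{Enforcement against all opponents}
We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $S_X$ and $S_Y$ be finite, and fix $\varphi:S_X\times S_Y\to\mathbb{R}$ and $\lambda\in(0,1)$. Let $\{\sigma_Y^{\xi}\}_{\xi\in\Xi}$ be the family of two-state sources, or any other rich affine family.
\begin{enumerate}
\item[\emph{(a)}] If a strategy $\sigma_X$ of arbitrary memory satisfies $V(\sigma_X,\sigma_Y^{\xi})=K$ for all $\xi$ in a set of positive measure, then a two-point reactive learning strategy enforces $K$ against all opponents, at the same discount factor.
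\item[\emph{(b)}] For each $\delta\in(0,1]$, there are $M,\theta,\varepsilon_0>0$, depending only on $\varphi$, $\lambda$, $\delta$, and the family, with the following property. If a strategy $\sigma_X$, a value $K$, and an error $\varepsilon\in[0,\varepsilon_0]$ satisfy
\begin{align*}
\operatorname{vol}\left\{\xi\in\Xi\ \middle|\ \big|V(\sigma_X,\sigma_Y^{\xi})-K\big|\leqslant\varepsilon\right\}\geqslant\delta\operatorname{vol}(\Xi),
\end{align*}
then a two-point reactive learning strategy enforces some $K'$ with $|K'-K|\leqslant M\varepsilon^{\theta}$ against all opponents, at the same discount factor.
\end{enumerate}
\end{theorem}
\begin{proof}
Part \emph{(a)} is the case $\varepsilon=0$ of part \emph{(b)}. To prove \emph{(b)}, fix a tight certificate. We take $\varepsilon_0\leqslant1$, so the hypothesis forces $|K|\leqslant\|\varphi\|+1$. The constants below are therefore independent of $K$, as well as of $\sigma_X$ and $\varepsilon$.

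By Lemmas~\ref{lem:holomorphic} and~\ref{lem:smallness}, we have $|V(\sigma_X,\sigma_Y^{\xi})-K|\leqslant M_1\varepsilon^{\theta_1}$ for every $\xi\in\Xi$, with constants $M_1,\theta_1>0$. Since the family is rich, it follows that
\begin{align*}
|F_{\pm}(z)-K|\leqslant M_1\varepsilon^{\theta_1}\qquad\text{for }z\in[0,\lambda].
\end{align*}
The complex $(r_0-1)$-neighborhood of $[-1,\lambda]$ lies in the disc of Lemma~\ref{lem:continuation}. We may thus apply Lemma~\ref{lem:smallness} again, now to $F_{\pm}-K$ on the convex body $[-1,\lambda]$, with $E=[0,\lambda]$. This gives $M,\theta>0$ such that $|F_{\pm}(-1)-K|\leqslant M\varepsilon^{\theta}$. By Lemma~\ref{lem:continuation},
\begin{align}
-m_--M\varepsilon^{\theta}\leqslant K\leqslant m_++M\varepsilon^{\theta}. \label{eq:sandwich}
\end{align}

If $m_++m_-<0$, choose $\varepsilon_0$ so that $2M\varepsilon_0^{\theta}<-(m_++m_-)$. Then \eq{sandwich} is impossible, so no strategy satisfies the hypothesis. Otherwise, let $K'$ be the point of $[-m_-,m_+]$ nearest to $K$. \eq{sandwich} gives $|K'-K|\leqslant M\varepsilon^{\theta}$. By tightness and Lemma~\ref{lem:twopoint}, a two-point reactive learning strategy enforces $K'$.
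\end{proof}

\begin{remark}
The strategy $\sigma_X$ may be tailored to the set of opponents in the hypothesis. Thus, knowing the parameters of a source to any positive tolerance does not enlarge the set of values that $X$ can guarantee exactly. The same is true if she knows the opponent's intended strategy completely but must allow for all trembles of the kind in Example~\ref{ex:families} with $\eta<\eta_0$, however small $\eta_0>0$ is.
\end{remark}

\begin{remark}
Part \emph{(a)} has a probabilistic reading. Fix any strategy and draw a source at random from a distribution with a density. Then every atom of the distribution of $V$ is an enforceable value.
\end{remark}

\section{Properties of test opponents and payoff relationships}\label{sec:properties}
The line of sources in \eq{line} carries all of the information used in Theorem~\ref{thm:main}. We now use it to obtain finite tests, to give conditions under which memory-one tests are adequate, and to rule out curved payoff relationships.

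\subsection{Finitely many opponents}
Finitely many points of the line suffice up to an exponentially small error, regardless of how close together they are.

\begin{proposition}\label{prop:finite}
Fix a tight certificate, and let $\gamma\coloneqq2r_0/(r_0^2+1)<1$. There is $M>0$ such that, if a strategy satisfies $F_+(z_j)=F_-(z_j)=K$ at $n\geqslant1$ distinct points $z_j\in[0,\lambda]$, then
\begin{align*}
-m_--M\gamma^n\leqslant K\leqslant m_++M\gamma^n .
\end{align*}
\end{proposition}
\begin{proof}
We have $|K|\leqslant\|\varphi\|$, so $F_i-K$ is bounded on $|z|<r_0$ by $M\coloneqq B+\|\varphi\|$. By the maximum principle, this bound survives division by the Blaschke factors $r_0(z-z_j)/(r_0^2-z_jz)$. At $z=-1$, each factor has modulus $r_0(1+z_j)/(r_0^2+z_j)\leqslant\gamma$. Hence $|F_i(-1)-K|\leqslant M\gamma^n$, and Lemma~\ref{lem:continuation} applies.
\end{proof}

\subsection{Memory-one opponents}
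An opponent has \emph{memory $n$} if its mixed action after each history of length at least $n$ depends only on the last $n$ action pairs. Its behavior in the first $n$ rounds is unrestricted. The memory-one opponents form an affine family, and they admit the following partial version of Theorem~\ref{thm:main}.

\begin{proposition}\label{prop:memoryone}
Suppose that $V(\sigma_X,\sigma_Y)=K$ for a positive-measure set of memory-one opponents.
\begin{enumerate}
\item[\emph{(a)}] For every discount factor $\lambda'<1$ sufficiently close to $1$, a two-point reactive learning strategy enforces $K$.
\item[\emph{(b)}] If there are $y^-,y^+\in S_Y$ with $\varphi(x,y^-)\leqslant\varphi(x,y)\leqslant\varphi(x,y^+)$ for all $x\in S_X$ and $y\in S_Y$, then such a strategy exists at the original discount factor.
\end{enumerate}
\end{proposition}
\begin{proof}
By Lemmas~\ref{lem:holomorphic} and~\ref{lem:smallness}, the value is $K$ against every memory-one opponent.

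For \emph{(a)}, let $v_i\coloneqq\max_{\tau}\min_yi\varphi(\tau,y)$, with maximizer $\tau^i$. The minimax theorem gives $d_i\in\Delta(S_Y)$ with $i\varphi(\tau,d_i)\leqslant v_i$ for all $\tau$. The opponent who opens with $y$ and then always plays $d_i$ has memory one, so
\begin{align}
iK\leqslant(1-\lambda)\,i\varphi(\sigma_X[\varnothing],y)+\lambda v_i\qquad\text{for all }y\in S_Y. \label{eq:opening}
\end{align}
Averaging with respect to $d_i$ gives $iK\leqslant v_i$, that is, $K\in[-v_-,v_+]$. If $v_++v_->0$, then $(\tau^{\pm},v_{\pm})$ is feasible for $(P)$ once $\rho$ is large, and Lemma~\ref{lem:twopoint} applies. Otherwise $v_i=iK$ for both signs. \eq{opening} then gives $\varphi(\sigma_X[\varnothing],y)=K$ for all $y$, so repeating $\sigma_X[\varnothing]$ enforces $K$ at every discount factor.

For \emph{(b)}, we may assume $y^-\neq y^+$, since otherwise $\varphi$ is independent of $y$ and any two distinct actions will do. In a tight certificate, replace $a_+$ and $b_-$ by $y^-$, and replace $a_-$ and $b_+$ by $y^+$. The left-hand side of \eq{certificate} does not increase, so the result is still a tight certificate. The sources in \eq{line} now enter state $+$ exactly when they play $y^-$, so they have memory one. Thus $F_{\pm}\equiv K$, and Lemmas~\ref{lem:continuation} and~\ref{lem:twopoint} complete the proof.
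\end{proof}

The condition in \emph{(b)} holds for every additive function $\varphi(x,y)=\phi_X(x)+\phi_Y(y)$. In any prisoner's dilemma, it also holds for $\varphi=u_Y$ and for $\varphi=\chi u_Y-u_X$ with $\chi\geqslant0$, with $y^-=C$ and $y^+=D$. These cases include the equalizer, extortionate, and generous relationships.

\subsection{Curved payoff relationships}
So far, the quantity being held fixed has been a single expectation. One could instead ask $X$ to confine $(\pi_X,\pi_Y)$ to a curve. Under a mild condition on the game, this gives her no further possibilities, even against a small set of sources.

\begin{proposition}\label{prop:curves}
Suppose that some linear combination of $u_X$ and $u_Y$ has no enforceable value. If $\sigma_X$ keeps $(\pi_X,\pi_Y)$ in a set of area zero against a positive-measure set of two-state sources, then its payoff pairs against all two-state sources lie on one line. A two-point reactive learning strategy keeps the payoff pair on this line against all opponents.
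\end{proposition}
\begin{proof}
Write the payoff pair as $\pi(p,Q)=p\,\pi^+(Q)+(1-p)\,\pi^-(Q)$, where $p=\iota(+)$ and $Q=(Q_+,Q_-)$. This map is real analytic by Lemma~\ref{lem:holomorphic}. If its differential had rank two somewhere, it would have rank two almost everywhere. The local form of a submersion and Fubini's theorem would then make the preimage of every null set null, contrary to the hypothesis. The rank is therefore at most one everywhere.

Let $d\coloneqq\pi^+-\pi^-=\partial\pi/\partial p$. Suppose that $d\equiv0$, and take a tight certificate for the linear combination in the statement. Then $F_+\equiv F_-$, so $-m_-\leqslant F_-(-1)=F_+(-1)\leqslant m_+$. By Proposition~\ref{prop:interval}, that combination has an enforceable value, a contradiction.

Thus $d$ is nowhere zero on some open ball $U$ of parameters $Q$. By the rank condition at $p=0$ and $p=1$, all partial derivatives of $\pi^+$, $\pi^-$, and $d$ on $U$ are multiples of $d$. Hence $d/\|d\|$ is constant on $U$. A nonzero linear functional that annihilates this direction is constant on $\pi([0,1]\times U)$. By analyticity, it takes the same value for all sources, and Theorem~\ref{thm:main}\emph{(a)} gives the required strategy.
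\end{proof}

The condition on the game holds for \eq{pd}, because $\pi_X\geqslant3$ against constant cooperation and $\pi_X\leqslant1$ against constant defection.

\section{Applications and examples}\label{sec:examples}
A single family of two-action games displays the limits of Theorem~\ref{thm:main}.

\subsection{A linear relationship in the prisoner's dilemma}
Let $S_X=S_Y=\{C,D\}$, and identify a mixed action of $X$ with her probability $p$ of playing $C$. For $\lambda\in(0,1)$, define
\begin{align}
\varphi(p,C)=p,\qquad\varphi(p,D)=p+\frac{3\rho}{7}(4p-1). \label{eq:example}
\end{align}
When $\lambda=1/4$, this function is $(u_X+3u_Y-5)/7$ for the payoffs in \eq{pd}.

The point $\tau^+=v_+=3/5$, $\tau^-=v_-=0$ is feasible for $(P)$. A certificate is given by
\begin{align*}
a_{\pm}=C,\qquad b_{\pm}=D,\qquad\mu_+=\frac{7}{12\rho},\qquad\mu_-=0,\qquad m_+=\frac35,\qquad m_-=0 .
\end{align*}
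Indeed, $\varphi(p,q_+)=\frac14=\frac35-\frac{7}{12}\cdot\frac35$ and $-\varphi(p,q_-)=-p\leqslant0$. Hence $W=[0,3/5]$ for every $\lambda$.

For later use, we solve \eq{promise} in this game. At a history $h$, let $3/5+e_C$ and $e_D$ be the next promises, averaged over $X$'s action, when $Y$ plays $C$ and $D$, respectively. With $k\coloneqq7(1-\lambda)/12$, the two equations at $h$ are equivalent to
\begin{align}
p=\frac35+\frac{7}{12}(e_C-e_D),\qquad w(h)=\frac35+(\lambda+k)e_C-ke_D . \label{eq:local}
\end{align}

\subsection{A strategy that succeeds against all sources but is not autocratic}
The probability that a source begins with a given word in $\{C,D\}^T$ is a polynomial of degree at most $T+1$ in seven parameters. For large $T$, we have $\binom{T+8}{7}<2^T$, so these polynomials are linearly dependent. There is thus a nonzero function $f:\{C,D\}^T\to[-1/4,1/4]$ whose mean is zero under every source.

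In the game of \eq{example}, let $X$ play $p=1/4$ for $T$ rounds and then enforce $1/4+f(y_0,\dots,y_{T-1})\in W$ in the continuation game. Since $\varphi(1/4,\cdot)\equiv1/4$, the value is $1/4+\lambda^T\mathbb{E}[f]$. It equals $1/4$ against every source, but not against an opponent who opens with a word on which $f\neq0$. The hypothesis of Theorem~\ref{thm:main}\emph{(a)} is therefore strictly weaker than requiring $\sigma_X$ to be autocratic, even when it holds for all sources.

\subsection{Opponents with bounded memory}
A source can retain its bit for arbitrarily many rounds. The next result shows that no fixed window of past play can substitute for this ability, even though the window includes the actions of $X$.

\begin{theorem}\label{thm:memory}
Let $\lambda\in(0,1)$ and $n\geqslant1$, and let $\varphi$ be given by \eq{example}. There are $K\notin W$ and a strategy $\sigma_X$ such that $V(\sigma_X,\sigma_Y)=K$ for every memory-$n$ opponent $\sigma_Y$.
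\end{theorem}

The proof uses the familiar fact that a Markov chain gives equal probability to paths with the same starting point and transition counts \cite{DF}. Player $X$ breaks her promise on two such paths, in opposite directions, so that the errors cancel.

\begin{proof}
Write $\mathsf{c}=(D,C)$ and $\mathsf{d}=(D,D)$ for the two outcomes in which $X$ plays $D$. Consider the histories
\begin{align*}
g\coloneqq\mathsf{c}^n\,\mathsf{d}\,\mathsf{c}^{n+1},\qquad g'\coloneqq\mathsf{c}^{n+1}\,\mathsf{d}\,\mathsf{c}^n,
\end{align*}
both of length $T=2n+2$. We specify mixed actions and promises that satisfy \eq{promise} at every proper prefix of $g$ or $g'$. When play first leaves the set of prefixes of $g$ and $g'$, the promise will lie in $W$, and $X$ enforces it using Lemma~\ref{lem:twopoint}. At $g$ and $g'$, she disregards her promise and enforces $0$. Let $e>0$ be small.

\emph{Prefixes without $\mathsf{d}$.} At $\mathsf{c}^t$, for $0\leqslant t\leqslant n+1$, she plays $C$ with probability $p_t$ and has promise $3/5+\eta_t$, where $p_t$ and $\eta_t$ are determined below. A one-round extension of $\mathsf{c}^t$ that is not a prefix of $g$ or $g'$ receives promise $3/5$ if $Y$ has just played $C$, and $0$ otherwise. Set
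\begin{align*}
w(\mathsf{c}^n\mathsf{d})\coloneqq\lambda e,\qquad w(\mathsf{c}^{n+1}\mathsf{d})\coloneqq-\frac{e}{1-p_{n+1}} .
\end{align*}
We solve \eq{local} backward. At $\mathsf{c}^{n+1}$, we have $(e_C,e_D)=(0,-e)$, which gives $p_{n+1}=3/5+7e/12$ and $\eta_{n+1}=ke$. At $\mathsf{c}^n$, we have $(e_C,e_D)=(1-p_n)(ke,\lambda e)$, and so
\begin{align*}
\eta_n=(1-p_n)\big((\lambda+k)ke-k\lambda e\big)=(1-p_n)k^2e .
\end{align*}
For $t<n$, we have $(e_C,e_D)=(1-p_t)(\eta_{t+1},0)$ and $\eta_t=(1-p_t)(\lambda+k)\eta_{t+1}$. For $t\leqslant n$, the equation for $p_t$ reads $p_t=3/5+(1-p_t)d_t$, where $d_n=7(k-\lambda)e/12$ and $d_t=7\eta_{t+1}/12$ for $t<n$. Its solution is $p_t=(3/5+d_t)/(1+d_t)$. By backward induction, every $p_t$ tends to $3/5$ as $e\to0$. For small $e$, all $p_t$ therefore lie in $(0,1)$, and $\eta_0>0$.

\emph{Prefixes containing $\mathsf{d}$.} At each remaining proper prefix $h$, player $X$ plays $D$, and we set
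\begin{align*}
w(h\mathsf{c})\coloneqq\frac{w(h)}{\lambda},\qquad w(h\mathsf{d})\coloneqq\frac{w(h)}{\lambda}+\frac37 .
\end{align*}
The two extensions in which she plays $C$ have probability zero and receive promise $0$. \eq{promise} holds because $\varphi(0,C)=0$ and $\varphi(0,D)=-3\rho/7$. For small $e$, each $w(h\mathsf{d})$ is close to $3/7$ and thus lies in $W$. At the two terminal histories,
\begin{align*}
w(g)=\lambda^{-n}e,\qquad w(g')=-\frac{\lambda^{-n}e}{1-p_{n+1}} .
\end{align*}

\emph{Cancellation.} Every promise at time $T$ is kept except those at $g$ and $g'$. By Lemma~\ref{lem:promise},
\begin{align*}
V(\sigma_X,\sigma_Y)=\frac35+\eta_0-\lambda^T\big(\mathbb{P}(g)w(g)+\mathbb{P}(g')w(g')\big).
\end{align*}
The probability of a history is the product of a factor from $X$ and a factor from $Y$. The factor from $X$ is $\prod_{t=0}^{n}(1-p_t)$ for $g$ and $\prod_{t=0}^{n+1}(1-p_t)$ for $g'$. If $Y$ has memory $n$, then the factor from $Y$ is the same for both histories: it equals the factor for $\mathsf{c}^n\mathsf{d}\mathsf{c}^n$ multiplied by $\sigma_Y[\mathsf{c}^n](C)$. Thus $\mathbb{P}(g')=(1-p_{n+1})\mathbb{P}(g)$, and the two error terms cancel. The value is $K=3/5+\eta_0\notin W$.
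\end{proof}

For the prisoner's dilemma of \eq{pd} with $\lambda=1/4$, the largest enforceable value of $\pi_X+3\pi_Y$ is $46/5$. For each $n$, Theorem~\ref{thm:memory} gives a strategy that holds this sum at a strictly larger value against all memory-$n$ opponents. The theorem also shows that the change of discount factor in Proposition~\ref{prop:memoryone}\emph{(a)} cannot be avoided. Since a one-state source has memory one, two is the least number of states for which Theorem~\ref{thm:main} holds.

\subsection{The stability exponent}
Finally, we show that the error bound in Theorem~\ref{thm:main}\emph{(b)} cannot be made linear. In the game of \eq{example}, fix $T\geqslant1$. If $Y$ has played only $C$ before round $t\leqslant T$, let the promise be $3/5+\frac12(\lambda+k)^{T-t}$. For $t<T$, let $X$ play $C$ at such a history with probability $3/5+\frac{7}{24}(\lambda+k)^{T-t-1}$, which is less than one because $\lambda+k=(7+5\lambda)/12<1$. If $Y$ plays $D$ in one of these rounds, $X$ subsequently promises and enforces $0$. These choices satisfy \eq{local}. If $Y$ plays $C$ in all of the first $T$ rounds, $X$ subsequently enforces $3/5$, missing her promise by $1/2$.

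By Lemma~\ref{lem:promise}, the value against every opponent is within $\varepsilon=\frac12\lambda^T$ of $K=3/5+\frac12(\lambda+k)^T$. The distance from $K$ to $W$ is $\frac12(\lambda+k)^T$. Letting $T\to\infty$ shows that any valid exponent satisfies
\begin{align*}
\theta\leqslant\frac{\log\big((7+5\lambda)/12\big)}{\log\lambda}<1 .
\end{align*}
This bound tends to zero as $\lambda\to0$, so no single positive exponent works for all games and discount factors.

\section{Discussion}
In a discounted game with finitely many actions, the values that a player can fix are already determined by any positive-measure set of two-state sources. Unlimited memory and nearly complete knowledge of such an opponent, taken together, yield no value beyond those that two-point reactive learning strategies enforce against everyone. The two mixed actions of the enforcing strategy and the two states of the test opponent have a common origin, as the primal and dual sides of the program $(P)$.

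These results bear on the common practice of evaluating a strategy against randomly sampled opponents. Constancy of the expected value across sources certifies that the value is enforceable, although it does not certify the strategy that was tested. Constancy across memory-one opponents certifies the value under the ordering condition of Proposition~\ref{prop:memoryone}\emph{(b)}. Without that condition, a strategy with enough memory can pass every memory-$n$ test at a value that is not enforceable.

Our proof relies on discounting for analyticity, and we make no claim about undiscounted games or infinite action spaces. We have not determined the best exponent in Theorem~\ref{thm:main}\emph{(b)} for a given game. The theorem also concerns one constraint at a time. For several simultaneous constraints, the interval $W$ is replaced by a convex set with many supporting directions, and it would be interesting to know which classes of opponents then determine what can be enforced.

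\begin{thebibliography}{99}
\bibitem{PD} W.~H. Press and F.~J. Dyson. Iterated Prisoner's Dilemma contains strategies that dominate any evolutionary opponent. \emph{Proceedings of the National Academy of Sciences}, 109:10409--10413, 2012.

\bibitem{HTS} C.~Hilbe, A.~Traulsen, and K.~Sigmund. Partners or rivals? Strategies for the iterated prisoner's dilemma. \emph{Games and Economic Behavior}, 92:41--52, 2015.

\bibitem{MH} A.~McAvoy and C.~Hauert. Autocratic strategies for iterated games with arbitrary action spaces. \emph{Proceedings of the National Academy of Sciences}, 113:3573--3578, 2016.

\bibitem{DM} N.~Dimou and A.~McAvoy. Expectation-enforcing strategies for repeated games. arXiv:2511.19828, 2025.

\bibitem{Kangas} A.~Kangas. Strategic exit and unilateral control. arXiv:2607.21898, 2026.

\bibitem{Ueda} M.~Ueda. Feedback autocratic strategies in stochastic games. arXiv:2610.36683, 2026.

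\bibitem{IM} G.~Ichinose and N.~Masuda. Zero-determinant strategies in finitely repeated games. \emph{Journal of Theoretical Biology}, 438:61--77, 2018.

\bibitem{UedaTFT} M.~Ueda. Unbeatable Tit-for-Tat as a zero-determinant strategy. arXiv:2109.03447, 2021.

\bibitem{MN} A.~McAvoy and M.~A. Nowak. Reactive learning strategies for iterated games. \emph{Proceedings of the Royal Society A}, 475:20180819, 2019.

\bibitem{APS} D.~Abreu, D.~Pearce, and E.~Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. \emph{Econometrica}, 58:1041--1063, 1990.

\bibitem{Vessella} S.~Vessella. A continuous dependence result in the analytic continuation problem. \emph{Forum Mathematicum}, 11:695--703, 1999.

\bibitem{BG} Yu.~A. Brudnyi and M.~I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Mathematics of the USSR-Izvestiya}, 7:345--356, 1973.

\bibitem{DF} P.~Diaconis and D.~Freedman. De Finetti's theorem for Markov chains. \emph{Annals of Probability}, 8:115--130, 1980.
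\end{thebibliography}

\end{document}
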